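# How many spatial confounders can a spectral adjustment remove?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parsimonious coherence model of Guan et al. (2020) identifies a treatment effect in the presence of one unmeasured spatial confounder by assuming that treatment and confounder are equally correlated at all frequencies. We find the number of confounders at which this assumption stops working. Consider the linear Gaussian model with $p$ treatments, $q$ responses, $K$ confounders, constant coherences and unrestricted marginal spectra, on a map whose graph Laplacian has at least $\binom{p+q+K+1}{2}$ distinct eigenvalues. We prove that the effects are identified within this model, for almost all parameters and spectra, if and only if $K<pq+q(q+1)/2$. The confounders may therefore far outnumber the observed variables. At the threshold the failure is total: whenever the confounder loadings have rank $q$, we construct an equivalent model with any prescribed effects. Below the threshold we give an estimator that is $\sqrt n$-consistent for almost all parameters, when the square roots of the spectra are Lipschitz and algebraically independent on a bounded limiting spectrum. Finally, we consider one treatment and one response on a square grid, with conditionally autoregressive spectra whose dependence parameters are separated from that of the treatment. Under bounds on the total confounding, the minimax error is $e^{\Theta(K)}/\sqrt n$ until it reaches a constant.

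## 1 Introduction

Observational studies of environmental exposures rarely omit just one relevant variable. Income, access to care and climate may all be related to both the treatment and the response, and each varies over space in its own way. Models for spatial confounding usually collect such variables into a single latent field. This is harmless when the identifying assumption is preserved under sums of fields, but not every assumption is. In this paper, we determine how many unmeasured confounders can be handled by assuming constant coherence.

Much of the literature relies on a separation of scales (Paciorek, 2010; Dupont et al., 2022). Guan et al. (2020) express this idea in the spectral domain as unconfoundedness at high frequencies, and Prim et al. (2025) extend it to several treatments and responses. Datta and Stein (2025) characterize infill estimability under assumptions of this type, and Huang (2026) obtains minimax rates and shows how identification can be lost at a fixed resolution. The number of confounders plays no role in these results.

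Guan et al. (2020) also give a second route to identification, which lets confounding persist at all scales. Their parsimonious coherence model, named after Gneiting et al. (2010), holds the coherence constant and leaves the marginal spectra free. They establish identification for one treatment and one confounder. Their multivariate extension adds treatments but keeps a single confounder. Schnell and Papadogeorgou (2020) and Tang et al. (2026) study identification for parametric covariances, again with one treatment and one confounding field.

Related ideas appear outside spatial statistics. Klein and Vella (2010) combine constant correlation with varying variances for one endogenous regressor, with a covariate in place of frequency (see also Rigobon, 2003). Factor models for multiple treatments allow several confounders, under conditions such as $p\ge 2K+1$ (Miao et al., 2023). Second-order source separation allows more sources than sensors, but for mutually uncorrelated sources (De Lathauwer and Castaing, 2008). In our setting all treatments and confounders may be correlated.

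We show that the limit of the parsimonious model is
$$m=pq+\frac{q(q+1)}2 .$$
On a map with enough distinct frequencies, the effects are generically identified in the $K$-confounder model when $K<m$. With $m$ confounders and loadings of rank $q$, the data are compatible with every effect matrix. For one treatment and one response $m=2$, so the single-confounder result cannot be extended at all. Four treatments and five responses, the dimensions in Prim et al. (2025), allow 34 confounders. We then construct a $\sqrt n$-consistent estimator below the threshold, under regularity and independence conditions. For one treatment and one response, we also show that conditionally autoregressive (CAR) spectra raise the limit only to order $\log n$, in a minimax sense. Proofs are given in the supplementary materials.

## 2 Modeling framework

### 2.1 Parsimonious coherence model with several confounders

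Let $X$, $Y$ and $Z$ be mean-zero jointly Gaussian fields with $p$, $q$ and $K$ components, where $p,q,K\ge1$. We observe $X$ and $Y$, and assume
$$Y=BX+\Lambda Z+\varepsilon. \tag{1}$$
The target is the $q\times p$ effect matrix $B$. The errors are independent over locations and independent of $(X,Z)$, with covariance $N\succeq0$. Measured covariates that follow the model below count as components of $X$. Spatial random effects count as components of $Z$.

We treat two kinds of domain.

- On a **map** with $n$ regions, let $\omega_1\le\dots\le\omega_n$ be the eigenvalues of the graph Laplacian, and let $\mathcal W$ be the set of distinct eigenvalues. The graph Fourier coefficients $(X_k^*,Z_k^*)$ are independent over $k$, with a covariance that depends on $\omega_k$.
- In **continuous space**, the fields are stationary on $\mathbb R^2$ and $\mathcal W=\mathbb R^2$.

In both cases the spectral covariance of $(X,Z)$ at $\omega\in\mathcal W$ is
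$$D(\omega)\,\Omega\,D(\omega),\qquad D=\operatorname{diag}(d),\qquad d=(s_1,\dots,s_p,a_1,\dots,a_K). \tag{2}$$
Here $\Omega$ is a positive definite correlation matrix of order $r=p+K$. The *amplitudes* $s_j(\omega)$ and $a_l(\omega)$ are the square roots of the marginal spectra. They are arbitrary positive functions, except that in continuous space they must be continuous, even and square integrable. Taking $q=K=1$ gives the model in Supplemental Section 1.1 of Guan et al. (2020).

Write $\theta=(B,\Lambda,\Omega,N)$. A *model* consists of $\theta$ and the amplitudes. We say that $B$ is *identified* at a model with $K$ confounders if every model with at most $K$ confounders and the same law of $(X,Y)$ has the same $B$. No other restriction is placed on the competing model. By adding zero loadings, we may always give it exactly $K$ confounders.

### 2.2 Spectral representation of confounding

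The spectral covariance of $(X,Y)$ is $\Sigma(\omega)=\Sigma_\theta\{d(\omega)\}$, where
$$\Sigma_\theta(d)=AD\Omega DA^T+\begin{pmatrix}0&0\\0&N\end{pmatrix},\qquad A=\begin{pmatrix}I_p&0\\B&\Lambda\end{pmatrix}.$$
On a map, knowing the law of $(X,Y)$ is the same as knowing $\Sigma(\cdot)$. In continuous space, it is the same as knowing $\Sigma(\cdot)$ and the nugget $N$.

Put $S=\operatorname{diag}(s)$, $D_a=\operatorname{diag}(a)$, $Q=\Omega_{zx}\Omega_x^{-1}$ and $\Psi=\Omega_z-Q\Omega_xQ^T$. The matrix $\Sigma$ is in one-to-one correspondence with $\Sigma_{xx}=S\Omega_xS$ together with
$$\begin{aligned}G&=\Sigma_{yx}\Sigma_{xx}^{-1}S=BS+\Lambda D_aQ,\\ V&=\Sigma_{yy}-\Sigma_{yx}\Sigma_{xx}^{-1}\Sigma_{xy}=N+\Lambda D_a\Psi D_a\Lambda^T.\end{aligned}\tag{3}$$
These are the regression of the response on the standardized treatments and the residual covariance. Any $Q$ and any $\Psi\succ0$ define a valid model, because the rescaling that gives $\Omega$ a unit diagonal can be absorbed into $a$.

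The confounders enter (3) through the polynomial map
$$\Phi(a)=\left(\Lambda D_aQ,\ \Lambda D_a\Psi D_a\Lambda^T\right).$$
Its second component is symmetric, so $\Phi$ maps $\mathbb R^K$ to $\mathbb R^m$. Each frequency thus supplies $m$ equations and $K$ new unknowns. This count suggests the threshold but does not prove it, since the equations could be redundant or a change in $B$ could be offset by a change in $a$.

## 3 Identification

### 3.1 Complete confounding with $m$ confounders

Let $V_0=V-N$. Our construction requires a constant $C$ such that
$$\operatorname{tr}V_0(\omega)+\|s(\omega)\|^2\le C\,\lambda_{\min}\{V_0(\omega)\}\quad\text{for all }\omega\in\mathcal W. \tag{4}$$
On a map, (4) holds exactly when $\Lambda$ has rank $q$. For a single response, this says only that some confounder affects the response.

**Theorem 1.**

*(a) Take a model with any number of confounders that satisfies (4). For every $q\times p$ matrix $B'$, there is a model with $m$ confounders, effect matrix $B'$, the same nugget $N$ and the same law of $(X,Y)$. Its amplitudes are smooth functions of $\Sigma(\omega)$.*

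*(b) On a map, let $K\ge m$. For almost all $(\Lambda,\Omega)$ and almost all amplitudes, every $B'$ near $B$ gives the same law after a change in the confounder amplitudes alone.*

Throughout, "almost all" refers to Lebesgue measure. The matrix $\Omega$ constructed in part (a) may be nearly singular. Part (b) shows that identification still fails when $\Lambda$, $\Omega$ and $N$ are known.

For an illustration, take $p=q=1$ on a map, with $V_0>0$, and choose $\beta'$ so that $G-\beta's>0$ at all frequencies. Let $Z_1$ have coherence $\rho$ with $X$ and amplitude $(G-\beta's)/\rho$. Let $Z_2$ be independent of $(X,Z_1)$, with spectrum
$$V_0-(\rho^{-2}-1)(G-\beta's)^2,$$
which is positive for $\rho$ close to one. Then $\beta'X+Z_1+Z_2+\varepsilon$ reproduces (3). One confounder and one ordinary spatial random effect are therefore enough to remove identification.

Some condition like (4) is needed in continuous space. If every $a_l/s_j$ tends to zero at high frequencies, then $B=\lim GS^{-1}$ for any $K$. This is the first identification argument of Guan et al. (2020).

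### 3.2 Identification with fewer than $m$ confounders

Let $e_j$ denote a coordinate vector. We call $\theta$ *regular* if, for every $j\le p$ and every nonzero $\delta\in\mathbb R^q$, the $K+1$ vectors
$$\frac{\partial\Phi}{\partial a_1}(a),\ \dots,\ \frac{\partial\Phi}{\partial a_K}(a),\ (\delta e_j^T,0) \tag{5}$$
are linearly independent for some $a$. Their minors are polynomials in $a$, so $a$ can be taken positive. Regularity depends only on $(\Lambda,\Omega)$. The amplitudes are *algebraically independent* on a set of frequencies if no nonzero polynomial $P$ satisfies $P\{d(\omega)\}=0$ throughout that set.

**Theorem 2.** *Let $K<m$. Almost every $(\Lambda,\Omega)$ is regular. For every regular $\theta$, the matrix $B$ is identified in each of the following cases.*

*(a) The domain is continuous and the amplitudes are algebraically independent.*

*(b) The domain is a map with $J\ge\binom{p+q+K+1}{2}$ distinct eigenvalues, and the amplitudes lie outside a null subset of $(0,\infty)^{rJ}$.*

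Theorems 1(a) and 2(b) together give the exact threshold stated in the abstract. For $q=1$ and $K=p$, the quadratic order of $J$ is also necessary (Supplemental Section S3).

Case (a) includes Matérn spectra with a common range $\phi$, for which $d_i\propto(\phi^{-2}+\|\omega\|^2)^{-(\nu_i+1)/2}$. If the numbers $\nu_i+1$ are linearly independent over the rationals, then distinct monomials in $d$ are distinct powers of $\phi^{-2}+\|\omega\|^2$, and so are linearly independent. This covers almost all smoothness parameters, including confounders that are rougher than the treatments.

There is also a version for unknown $K$. Two regular models with algebraically independent amplitudes and the same law have the same $B$, even if their numbers of confounders differ. To see this, apply case (a) to the larger model.

### 3.3 Explicit conditions for at most $pq$ confounders

When $K\le pq$, genericity can be replaced by conditions that are easy to check. For a single response this is the whole range $K<m$. Let $\Lambda_l$ be column $l$ of $\Lambda$ and let $Q_l$ be row $l$ of $Q$.

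**Proposition 3.** *Suppose that the matrices $\Lambda_1Q_1,\dots,\Lambda_KQ_K$ are linearly independent, and that the functions $1$ and $d_id_l$, $i\le l$, are linearly independent on $\mathcal W$. Then $B$ is identified. The second condition holds for CAR spectra $d_i^2\propto(1-\lambda_i+\lambda_i\omega)^{-1}$ with distinct $\lambda_i\in(0,1)$, on any map with more than $r2^r$ distinct eigenvalues.*

The CAR parameterization is that of Leroux et al. (2000), and the competing model need not have CAR spectra. For $q=1$, the first condition says that all loadings are nonzero and that $\Omega_{zx}$ has rank $K$.

## 4 Discrete-space estimation strategies

### 4.1 Semi-parametric model

The estimator rests on a symmetry. Suppose that we rescale treatment $j$ and change the response by the corresponding causal effect. This changes $s_j$ and nothing else, so it preserves every polynomial identity satisfied by the family $\Sigma_\theta(d)$. For regular $\theta$, no other value of the effect preserves them all. We therefore estimate the identities and then solve for the effect.

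Let $\kappa=(p+m)2^{p+m-1}$. Let $v(\Sigma)$ list the monomials of degree at most $\kappa$ in the distinct entries of $\Sigma$, and identify a polynomial $P$ of degree at most $\kappa$ with its coefficient vector. Write $O_k$ for the column vector that stacks $X_k^*$ and $Y_k^*$.

1. Divide the ordered frequencies into blocks of $2\kappa$, discarding any remainder. Each entry of $vv^T$ is a product of at most $2\kappa$ entries of $\Sigma$, which we list in a fixed order. Replace its $i$th factor by the corresponding entry of $O_kO_k^T$, where $k$ is the $i$th index in the block. Average over blocks to obtain a symmetric matrix $\hat M$.
2. Let $\hat\Pi$ be the orthogonal projection onto the eigenvectors of $\hat M$ with eigenvalue below $n^{-1/4}$.
3. For $b\in\mathbb R^q$, put $E_{j,b}=\binom{e_j}{b}(e_j^T,0)$ and define a linear operator on these polynomials by
$$(L_{j,b}P)(\Sigma)=\frac{d}{dt}P\{(I+tE_{j,b})\Sigma(I+tE_{j,b})^T\}\Big|_{t=0}.$$
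Estimate column $j$ of $B$ by the vector $b$ that minimizes $\|\hat ML_{j,b}\hat\Pi\|_F$.

The last step is linear least squares, because $L_{j,b}$ is affine in $b$. Recovering polynomial equations from a moment matrix follows Vidal et al. (2005) and González-Sanz et al. (2025). Finding symmetries by linear algebra is related to Cahill et al. (2023).

**Theorem 4.** *Consider maps whose eigenvalues lie in a fixed interval $[0,\bar\omega]$ and have empirical distribution converging weakly to $\mu$. Fix a regular $\theta$, and fix amplitudes that are positive and Lipschitz on $[0,\bar\omega]$ and algebraically independent on the support of $\mu$. Then $\sqrt n(\hat B-B)$ converges in distribution to a mean-zero Gaussian matrix.*

The estimator uses one realization of the fields and does not use $K$. The conditions on the maps and amplitudes hold, for example, on square grids with $d_i\propto(1+\omega)^{-\nu_i}$ and rationally independent $\nu_i$.

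### 4.2 Parametric CAR model

The models constructed in Theorem 1 need not have CAR spectra, so a parametric assumption might avoid the threshold. We measure the gain for $p=q=1$, writing $\beta$ for $B$. A CAR amplitude is a multiple of
$$g_t(\omega)=(t+\omega)^{-1/2},\qquad t=(1-\lambda)/\lambda .$$
Fix $0<t_-<t_+$, $t_0\in[t_-,t_+]$ and $\eta>0$ such that $\mathcal T=\{t\in[t_-,t_+]:|t-t_0|\ge\eta\}$ contains a nondegenerate interval. Let $s=g_{t_0}$ and $a_l\propto g_{t_l}$ with $t_l\in\mathcal T$, so that every confounder has a spectrum separated from that of the treatment. Then
$$G=\beta g_{t_0}+\sum_{l=1}^Kc_lg_{t_l}$$
for constants $c_l$. Let $\mathcal C_K$ be the class of these models with $|\beta|\le1$ and with $|G|\le1$, $|dG/d\omega|\le1$ and $1\le V\le2$ on $[0,\infty)$. These bounds restrict the total confounding and not the individual $c_l$. Define
$$\mathcal R_{n,K}=\inf_{\hat\beta}\ \sup_{\mathcal C_K}\ \mathrm E|\hat\beta-\beta|.$$

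**Theorem 5.** *There are constants $c,C>0$, not depending on $n$ or $K$, with the following properties. On every map,*
$$\mathcal R_{n,K}\ \ge\ c\min\left\{1,\ (1-t_-/t_+)^{-K}n^{-1/2}\right\}.$$
*This holds even if $t_1,\dots,t_K$ are fixed at any known distinct values in $\mathcal T$. On all sufficiently large square grids with rook adjacency, and with the $t_l$ unknown,*
$$\mathcal R_{n,K}\ \le\ \min\left\{1,\ e^{CK}n^{-1/2}\right\}.$$

On square grids, uniformly consistent estimation is therefore possible when $K$ is a small multiple of $\log n$ and impossible when it is a large multiple.

## 5 Discussion

The two assumptions of Guan et al. (2020) behave differently when confounders accumulate. Unconfoundedness at high frequencies is preserved under finite sums. Constant coherence is not, and an analysis that relies on it also relies on a count of the latent fields. With one treatment, one response and unrestricted spectra on a map, that count must be one. With a single response, each additional treatment or covariate that follows (2) generically allows one more confounder. Additional responses allow quadratically many.

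Our results assume Gaussian fields, real cross-spectra and exactly constant coherence. Theorem 4 holds at each fixed regular model and is not uniform. Its degree $\kappa$ is far too large for routine use, so it establishes the attainable rate and leaves practical estimation open. Theorem 5 concerns one treatment and one response, and the constants in its two exponents are not matched.

# Supplementary materials

## S1 Construction of equivalent models

We prove Theorem 1(a). Fix $B'$ and put
$$w^2=\operatorname{tr}V_0,\qquad \bar G=(G-B'S)/w,\qquad \bar V=V_0/w^2 .$$
By (4), $s/w$ is bounded and $\bar V\succeq2cI$ for some $c>0$. Also
$$(\Lambda D_aQ)(\Lambda D_aQ)^T\preceq\|Q\|^2\|\Psi^{-1}\|\,V_0,$$
so $\bar G$ is bounded. The values of $(\bar G,\bar V)$ therefore have a compact closure $\mathcal K$.

It suffices to find $\Lambda'$, $Q'$, $\Psi'\succ0$ and a smooth positive function $\bar a$ on $\mathcal K$ for which the corresponding map satisfies $\Phi'(\bar a)=(\bar G,\bar V)$. The amplitudes $a'=w\bar a$ then reproduce (3) with $B'$ in place of $B$, while $s$, $\Omega_x$ and $N$ are unchanged. In continuous space $a'$ is continuous and even, and it is square integrable because $w$ is.

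For $x\in[0,c]^q$, let $L(x)$ be the lower triangular Cholesky factor of $\bar V-\operatorname{diag}(x)$. Write $y_{il}$ for the entries of the $q\times(p+q)$ matrix $(\bar G,L(x))$. They are uniformly bounded and vanish for $l>p+i$. Moreover $y_{i,p+i}\ge\sqrt c$, since its square is a Schur complement in a matrix that dominates $cI$. For a large constant $H$, the numbers
$$\bar a_{il}=y_{il}+Hy_{i,p+i}\quad(l<p+i),\qquad \bar a_{i,p+i}=y_{i,p+i}$$
are therefore positive throughout $\mathcal K\times[0,c]^q$.

Index the confounders by the pairs $(i,l)$ with $i\le q$ and $l\le p+i$. There are $\sum_i(p+i)=m$ such pairs. Give confounder $(i,l)$ the loading $e_i\in\mathbb R^q$, which defines $\Lambda'$. Let $(Q',U)$ be the $m\times(p+q)$ matrix whose row $(i,l)$ is
$$e_l^T\quad\text{if }l<p+i,\qquad\qquad e_{p+i}^T-H\sum_{l'<p+i}e_{l'}^T\quad\text{if }l=p+i.$$
Multiplying out gives $\Lambda'D_{\bar a}(Q',U)=(\bar G,L(x))$. With $\Psi'=UU^T+\epsilon I_m$, it follows that
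$$\Phi'(\bar a)=\left(\bar G,\ \bar V-\operatorname{diag}(x)+\epsilon\operatorname{diag}\{h(x)\}\right),\qquad h_i(x)=\sum_l\bar a_{il}^2 .$$

It remains to solve $x=\epsilon h(x)$. The function $h$ is nonnegative and smooth on a neighborhood of $\mathcal K\times[0,c]^q$. Hence one sufficiently small $\epsilon>0$ makes $\epsilon h$ a contraction of $[0,c]^q$ into itself for every point of $\mathcal K$. Its fixed point is smooth in $(\bar G,\bar V)$ by the implicit function theorem. Evaluating $\bar a$ at this fixed point completes the construction. ∎

## S2 Generic rank of the confounding map

We prove the first claim of Theorem 2, and then Theorem 1(b).

Fix $j$. The maximal minors of (5) are polynomials in $a$ whose coefficients are linear in $\delta$. Collect all these coefficients as $T_j\delta$. Regularity means that $\prod_j\det(T_j^TT_j)\ne0$. This product is a rational function of $(\Lambda,\Omega)$, so its zero set is null once we exhibit one regular point.

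Rescaling the confounders does not affect regularity, so we may take $\Psi=I$ with $Q$ arbitrary. Then
$$\partial\Phi/\partial a_l=(\Lambda_lQ_l,\ 2a_l\Lambda_l\Lambda_l^T).$$
Let $m_0=q(q+1)/2$. Rank-one matrices span $\mathbb R^{q\times p}$, and the matrices $uu^T$ span the symmetric matrices. We can therefore choose $\Lambda$ and $Q$ so that any $pq$ of the $\Lambda_lQ_l$ form a basis and any $m_0$ of the $\Lambda_l\Lambda_l^T$ form a basis. Indeed, each of these finitely many requirements excludes only the zero set of a nonzero polynomial.

Deleting confounders from this example only removes vectors from (5), so it suffices to take $K=m-1$. Put $\Delta=\delta e_j^T$ and suppose that the determinant of (5) vanishes for all $a$. Expand it along the last $m_0$ coordinates. For any set $\mathcal A$ of $m_0$ confounders, the coefficient of $\prod_{l\in\mathcal A}a_l$ is
$$\pm2^{m_0}\det(\Lambda_l\Lambda_l^T:l\in\mathcal A)\ \det(\Delta,\ \Lambda_lQ_l:l\notin\mathcal A).$$
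Thus $\Delta$ lies in the span of any $pq-1$ of the matrices $\Lambda_lQ_l$. Since $K\ge pq$, we can expand $\Delta$ in the basis formed by the first $pq$ of them. Omitting each basis element in turn shows that every coefficient is zero. Hence $\delta=0$, and the example is regular.

Now let $K\ge m$. In the same example, the same expansion shows that $\det(\partial\Phi/\partial a_l:l\le m)$ is a nonzero polynomial in $a$. For almost all $(\Lambda,\Omega)$ and amplitudes, $\Phi$ therefore has rank $m$ at each of the finitely many points $a(\omega)$. For $B'$ near $B$, the inverse function theorem gives positive solutions of
$$\Phi\{a'(\omega)\}=\Phi\{a(\omega)\}+\big((B-B')S(\omega),0\big).$$
By (3), this proves Theorem 1(b). ∎

## S3 Identification under the parsimonious model

**Lemma S1.** *Any $u+1$ polynomials of degree at most two in $u$ variables satisfy a nonzero polynomial relation of degree at most $\ell=(u+1)2^u$.*

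*Proof.* Substitution is a linear map from polynomials of degree at most $\ell$ in $u+1$ variables to polynomials of degree at most $2\ell$ in $u$ variables. It has a nonzero kernel because
$$\binom{\ell+u+1}{u+1}=\frac{\ell+u+1}{u+1}\binom{\ell+u}{u}>2^u\binom{\ell+u}{u}\ge\binom{2\ell+u}{u}.\qquad∎$$

**Lemma S2.** *Let $\theta$ be regular, and let $\theta'$ be any parameter with $K$ confounders and $B'\ne B$. There is a nonzero polynomial $P$ on $\mathbb R^r$ such that $P(d)=0$ whenever $d$ and $d'$ are positive and $\Sigma_\theta(d)=\Sigma_{\theta'}(d')$.*

*Proof.* The equality gives $s=s'$. By (3) it also gives
$$F(s,a):=\Phi(a)+\big((B-B')S,\ N-N'\big)=\Phi'(a').$$
Choose $j$ so that column $j$ of $B-B'$, denoted $\delta$, is nonzero. Then $\partial F/\partial s_j=(\delta e_j^T,0)$. By regularity, some $K+1$ coordinates of $F$ have a nonsingular Jacobian with respect to $(a,s_j)$ at some point. The image of these coordinates contains an open subset of $\mathbb R^{K+1}$.

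The same coordinates of $\Phi'$ are $K+1$ polynomials of degree at most two in $K$ variables. By Lemma S1 they satisfy a nonzero relation $P_0$. Let $P$ be $P_0$ evaluated at the chosen coordinates of $F$. It vanishes whenever $F(s,a)=\Phi'(a')$. It is nonzero because $P_0$ cannot vanish on an open set. ∎

*Proof of Theorem 2(a).* A competing model with $B'\neq B$ would give $P\{d(\omega)\}=0$ for all $\omega$, contradicting algebraic independence. ∎

*Proof of Theorem 2(b).* We count dimensions in the manner of Sontag (2002), using three facts about semi-algebraic sets (van den Dries, 1998, Chapters 2 and 4).

- A projection of a semi-algebraic set is semi-algebraic and has no larger dimension.
- If all fibers of a projection have dimension at most $f$, the dimension of the set is at most $f$ plus that of its image.
- A semi-algebraic subset of $\mathbb R^u$ is null if and only if its dimension is less than $u$.

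The parameter space has dimension
$$n_\theta=qr+\frac{r(r-1)}2+\frac{q(q+1)}2<\binom{r+q+1}2\le J .$$
For each $\theta'$, let $\mathcal E(\theta')$ be the set of positive $d$ such that $\Sigma_\theta(d)=\Sigma_{\theta'}(d')$ for some positive $d'$. If $B'\ne B$, this set has dimension at most $r-1$ by Lemma S2. Hence the semi-algebraic set
$$\{(\theta',d^{(1)},\dots,d^{(J)}):B'\ne B,\ d^{(i)}\in\mathcal E(\theta')\text{ for all }i\}$$
has dimension at most $n_\theta+J(r-1)<Jr$. Its projection onto the amplitudes is null. This projection contains all amplitudes at which $B$ is not identified. ∎

*Necessity of quadratically many frequencies.* Let $q=1$, $K=p$ and $J\le p(p+1)/2$. Generically $Q$ is invertible and all loadings are nonzero. Then $z=(G-BS)^T=Q^TD_a\Lambda^T$ is an invertible linear function of $a$, and
$$V-N=z^T\Xi z,\qquad \Xi=Q^{-1}\Psi Q^{-T}.$$
For almost all amplitudes, the $J$ matrices $z(\omega)z(\omega)^T$ are linearly independent. For $B'$ near $B$, put $z'=(G-B'S)^T$. The $J$ linear equations $V-N=z'^T\Xi'z'$ then have a symmetric solution $\Xi'$ near $\Xi$. Set $\Psi'=Q\Xi'Q^T\succ0$ and define positive $a'$ by $z'=Q^TD_{a'}\Lambda^T$. This reproduces (3), so $B$ is not identified.

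## S4 Identification with at most $pq$ confounders

We prove Proposition 3. The functions $d_i$ are linearly independent, since a linear relation among them could be multiplied by $d_1$. Thus the vectors $d(\omega)$ span $\mathbb R^r$.

Take a competing model, and let $\delta_j$ be column $j$ of $B-B'$. The equation for $G$ in (3) reads
$$\sum_js_j\,\delta_je_j^T+\sum_la_l\,\Lambda_lQ_l=\sum_la_l'\,\Lambda_l'Q_l' .$$
The span of the $K$ matrices $\Lambda_l'Q_l'$ therefore contains every $\delta_je_j^T$ and the $K$ independent matrices $\Lambda_lQ_l$. Hence the $\Lambda_l'Q_l'$ are independent, and $a'$ is a fixed linear function of $(s,a)$. Let $h\in\mathbb R^K$ be the coefficient of $s_j$ in this function, so that $\delta_je_j^T=\Lambda'D_hQ'$.

Both expressions for $V$ are now linear combinations of $1$ and the $d_id_l$. Comparing coefficients of $s_j^2$ gives $\Lambda'D_h\Psi'D_h\Lambda'^T=0$. Since $\Psi'\succ0$, we have $\Lambda'D_h=0$, and so $\delta_j=0$.

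For CAR spectra, $d_i\propto1/u_i$ with $u_i=(t_i+\omega)^{1/2}$ and distinct $t_i>0$. Consider
$$F=c_0+\sum_{i\le l}\frac{c_{il}}{u_iu_l}.$$
Analytic continuation around $-t_i$ changes the sign of $u_i$ alone. If $F$ vanishes on $[0,\infty)$, it therefore vanishes under every choice of signs $\sigma\in\{\pm1\}^r$. Averaging against $\sigma_i\sigma_l$ gives $c_{il}=0$ for $i<l$. The remaining terms have distinct poles, so all coefficients vanish.

Now suppose that the coefficients are not all zero, and multiply together the $2^r$ signed versions of $F\prod_iu_i^2$. Each factor is a nonzero analytic function. The product is a polynomial in the $u_i$ that is even in each of them, so it is a nonzero polynomial in $\omega$ of degree at most $r2^r$. Hence $F$ has at most $r2^r$ zeros in $[0,\infty)$. ∎

## S5 Asymptotic normality of the semi-parametric estimator

Let $\mathcal I$ be the space of polynomials $P$ of degree at most $\kappa$ with $P\{\Sigma_\theta(d)\}=0$ for all $d\in\mathbb R^r$. Write $B_j$ for column $j$ of $B$.

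**Lemma S3.** *If $\theta$ is regular, then $L_{j,b}\mathcal I\subseteq\mathcal I$ if and only if $b=B_j$.*

*Proof.* We have $E_{j,B_j}A=Ae_je_j^T$, where here $e_j\in\mathbb R^r$, and $E_{j,b}$ annihilates the nugget term. Congruence by $I+tE_{j,B_j}$ therefore replaces $s_j$ by $(1+t)s_j$ in $\Sigma_\theta(d)$. This proves the inclusion for $b=B_j$.

Suppose that the inclusion also holds for $b=B_j+\delta$ with $\delta\ne0$. Put $E=E_{j,b}-E_{j,B_j}$. Since $E^2=0$, the operators
$$P(\Sigma)\mapsto P\{(I+tE)\Sigma(I+tE)^T\}$$
form a one-parameter group on a finite-dimensional space. Its generator $L_{j,b}-L_{j,B_j}$ preserves $\mathcal I$, and hence so does the group. Congruence by $I+tE$ replaces $B$ by $B+t\delta e_j^T$. Denote the resulting covariance by $\Sigma(t,d)$. Every $P\in\mathcal I$ then vanishes at $\Sigma(t,d)$ for all $(t,d)$.

The corresponding value of $(s,G,V)$ is
$$\left(s,\ \Phi(a)+(BS+ts_j\delta e_j^T,\ N)\right).$$
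By regularity, its Jacobian with respect to $(t,d)$ has rank $r+1$ at some point with $d$ positive. Since $(s,G,V)$ is a smooth function of $\Sigma$, the map $\Sigma(t,d)$ also has rank $r+1$ there. Some $r+1$ of its entries therefore range over a set with nonempty interior.

Regularity implies $r\le p+m-1$. By Lemma S1, the same entries of $\Sigma_\theta(d)$ satisfy a nonzero relation of degree at most $\kappa$. This relation belongs to $\mathcal I$, so it vanishes on an open subset of $\mathbb R^{r+1}$, a contradiction. ∎

*Proof of Theorem 4.* Let $M=\int v\{\Sigma(\omega)\}v\{\Sigma(\omega)\}^Td\mu(\omega)$. A polynomial lies in $\ker M$ exactly when it vanishes at $\Sigma(\omega)$ throughout the support of $\mu$. Algebraic independence gives $\ker M=\mathcal I$.

Let $M_n$ be the average of $vv^T$ over the first frequencies of the blocks. Then $M_n\to M$ and $\mathcal I\subseteq\ker M_n$, so $\ker M_n=\mathcal I$ for large $n$.

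The $O_k$ are independent with covariance $\Sigma(\omega_k)$. The function $\Sigma(\cdot)$ is Lipschitz and the widths of the blocks sum to at most $\bar\omega$, so $\mathrm E\hat M-M_n=O(1/n)$. The contributions of different blocks are independent and have uniformly bounded moments of each order. The covariance of each contribution is a polynomial in the matrices $\Sigma(\omega_k)$ of that block, so the average covariance converges by the same argument. Lyapunov's theorem shows that $\sqrt n(\hat M-M_n)$ has a mean-zero Gaussian limit.

Let $\gamma$ be the smallest positive eigenvalue of $M$. For symmetric $M'$ near $M$, let $\Pi(M')$ project onto the eigenvectors with eigenvalue below $\gamma/2$. This is a smooth function of $M'$. By Weyl's inequality, $\dim\mathcal I$ eigenvalues of $\hat M$ are $O_p(n^{-1/2})$ and the others are at least $\gamma-o_p(1)$. Thus $\hat\Pi=\Pi(\hat M)$ with probability tending to one.

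By Lemma S3, the affine map $b\mapsto ML_{j,b}\Pi(M)$ has the unique zero $B_j$, so its linear part is injective. The minimizer $b(M')$ of $\|M'L_{j,b}\Pi(M')\|_F$ is therefore unique and smooth for $M'$ near $M$. Lemma S3 also gives $b(M_n)=B_j$ for large $n$. The delta method applied to $b(\hat M)-b(M_n)$, jointly over $j$, completes the proof. ∎

## S6 Minimax error for the parametric CAR model

We prove Theorem 5. Constants do not depend on $n$, $K$ or $t_1,\dots,t_K$.

### S6.1 Lower bound

Fix distinct $t_1,\dots,t_K\in\mathcal T$ and put $\vartheta=1-t_-/t_+$. We first approximate $g_{t_0}$ by the $g_{t_l}$, using the classical contour integral for rational interpolation (Walsh, 1935). Let
$$b(z)=\prod_{l=1}^K\frac{z-t_l}{z+t_l-t_-}.$$
Then $|b|=1$ on the line $\operatorname{Re}z=t_-/2$. Also $|b(t_0)|\le\vartheta^K$, since $t_0+t_l-t_-\ge\max(t_0,t_l)$. For $\omega\ge0$, the function
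$$z\mapsto\frac{b(t_0)\,(z+\omega)^{-1/2}}{b(z)\,(z-t_0)}$$
is meromorphic to the right of this line, has simple poles at $t_0,\dots,t_K$, and is $O(|z|^{-3/2})$ at infinity. Its residues sum to
$$\zeta(\omega)=g_{t_0}(\omega)+\sum_lc_l^*g_{t_l}(\omega),\qquad c_l^*=\frac{b(t_0)}{b'(t_l)(t_l-t_0)}\in\mathbb R .$$
Express this sum as an integral along the line, where $|z+\omega|\ge|z|\ge t_-/2$. Bounding the integral and its derivative in $\omega$ gives, for some $C_1\ge1$,
$$|\zeta(\omega)|+|\zeta'(\omega)|\le C_1\vartheta^K\quad\text{for all }\omega\ge0 .$$

Now use (3) with $a_l=g_{t_l}$, unit loadings, $N=1$ and $\Psi=\epsilon I$, where $\epsilon$ is small enough that $V\le2$. Put $\delta=C_1^{-1}\min(1,\vartheta^{-K}n^{-1/2})$. The first model has $\beta=0$ and $Q=0$, so that $G=0$. The second has $\beta=\delta$ and $Q_l=\delta c_l^*$, so that $G=\delta\zeta$. Both belong to $\mathcal C_K$, and they share $V$ and the law of $X$. Their Kullback–Leibler divergence is
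$$\sum_{k=1}^n\frac{\delta^2\zeta(\omega_k)^2}{2V(\omega_k)}\le\frac12 .$$
By Pinsker's inequality, their total variation distance is at most $1/2$. The two risks of any estimator therefore sum to at least $\delta/2$, and $\mathcal R_{n,K}\ge\delta/4$. ∎

### S6.2 Upper bound

The estimator $\hat\beta=0$ has risk at most one. For the other bound, we show that $4K+1$ linear functionals of $G$ determine $\beta$ stably. For bounded $F$ on $[0,1]$ and integers $i\ge0$, define
$$\ell_i(F)=-\int_0^1\frac{d}{du}\left\{u^{i+3/2}(1-u)\right\}\int_0^u\frac{F(\omega)}{\sqrt{u-\omega}}\,d\omega\,du .$$
By Fubini's theorem, $\ell_i(F)=\int_0^1h_iF$ with $|h_i|\le2i+5$. For $F=g_t$, the inner integral is $2\arctan\sqrt{u/t}$, and integration by parts gives
$$\ell_i(g_t)=\sqrt t\int_0^1\frac{u^{i+1}(1-u)}{t+u}\,du .$$

For two models in $\mathcal C_K$, the difference of the functions $G$ has the form
$$F=\delta g_{t_0}+\sum_{l=1}^{2K}c_lg_{t_l},$$
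where $\delta$ is the difference of the effects and $t_l\in\mathcal T$. Put
$$\pi(u)=\prod_{l=1}^{2K}(t_l+u),\qquad w(u)=\{u(1-u)\}^{2K+1}.$$
The derivative $w^{(2K)}$ is divisible by $u(1-u)$, so we can write
$$\frac{\pi(u)\,w^{(2K)}(u)}{(2K)!}=u(1-u)\sum_{i=0}^{4K}\psi_iu^i .$$
Expanding in monomials and bounding the binomial coefficients by powers of two gives $\sum_i|\psi_i|\le e^{CK}$.

The ratio $\pi(u)/(t+u)$ equals $\pi(-t)/(t+u)$ plus a polynomial of degree $2K-1$. Integrating by parts $2K$ times therefore gives
$$\sum_i\psi_i\ell_i(g_t)=\sqrt t\,\pi(-t)\int_0^1\frac{w(u)}{(t+u)^{2K+1}}\,du .$$
This vanishes at $t=t_1,\dots,t_{2K}$. At $t=t_0$ its absolute value is at least $e^{-CK}$, because $|\pi(-t_0)|\ge\eta^{2K}$ and $w\ge(3/16)^{2K+1}$ on $[1/4,3/4]$. Consequently, after enlarging $C$,
$$|\delta|\le e^{CK}\max_{i\le4K}|\ell_i(F)|. \tag{6}$$

It remains to estimate the functionals. The eigenvalues of the square grid are
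$$4\sin^2\frac{\pi i}{2\sqrt n}+4\sin^2\frac{\pi j}{2\sqrt n},\qquad 0\le i,j<\sqrt n,$$
where $\pi$ now has its usual meaning. This expression is increasing in both indices, so the number of eigenvalues below any level differs from the corresponding area by $O(\sqrt n)$. Substituting $y=2\sin(\pi x/2)$ in each coordinate shows that a subinterval of $[0,1]$ of length $h$ contains at least $nh/(4\pi)-O(\sqrt n)$ eigenvalues. For large $n$, we can thus divide $[0,1]$ into bins of length at most $C/\sqrt n$, each containing at least $\sqrt n$ eigenvalues.

The variables $X_k^*Y_k^*/s(\omega_k)$ are independent, with mean $G(\omega_k)$ and variance $2G(\omega_k)^2+V(\omega_k)\le4$. Let $\hat G$ equal their average on each bin. The bias of $\hat G$ is at most $C/\sqrt n$. The bin averages are independent with variance at most $4/\sqrt n$, and the squared bin lengths sum to at most $C/\sqrt n$. Hence
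$$\mathrm E|\ell_i(\hat G-G)|\le C(i+1)n^{-1/2}.$$

Choose a model in $\mathcal C_K$ whose function $\tilde G$ minimizes $\max_{i\le4K}|\ell_i(\tilde G-\hat G)|$ to within $n^{-1/2}$, and let $\hat\beta$ be its effect. The choice can be made measurably from a countable set of models whose vectors of functionals are dense. The triangle inequality gives
$$\mathrm E\max_{i\le4K}|\ell_i(\tilde G-G)|\le2\,\mathrm E\max_{i\le4K}|\ell_i(\hat G-G)|+n^{-1/2}\le CK^2n^{-1/2}.$$
Combining this with (6) and enlarging $C$ gives $\mathrm E|\hat\beta-\beta|\le e^{CK}n^{-1/2}$, uniformly over $\mathcal C_K$. ∎
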